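# On the Computability of Recursive Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Messner and Pavoni (2004) showed that the recursive saddle point method of Marcet and Marimon can return the right value of a linear contracting problem together with wrong policies. We ask whether some algorithm can always supply right ones. We study discounted linear problems with rational data, finitely many Markov shocks, no physical state variable and a uniformly strictly feasible plan. Their value is always computable. With one forward-looking constraint, every such problem has a computable optimal plan. With two constraints, and for every rational discount factor, there is a problem that has none: every computable plan misses every optimal plan by a fixed amount at infinitely many histories. The same happens with three risk-neutral agents whose outside options are constant. Hence no modification of the method, and no other algorithm, computes optimal policies throughout this class.

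*Keywords:* Recursive contracts, recursive saddle point, policy recovery, computability.

*JEL codes:* C61, C63, D86.

## 1 Introduction

The method of Marcet and Marimon (1999, 2019) (henceforth MM) solves problems with forward-looking constraints by using accumulated Lagrange multipliers, the co-states, as state variables. Messner and Pavoni (2004) (henceforth MP) found a linear problem with one constraint in which the method obtains the correct value but admits infeasible and suboptimal plans. They traced this to flat pieces of the utility possibility frontier, on which a co-state does not determine what has been promised. They also asked whether an ex-post check could make the method reliable.

Several remedies have been proposed since. Cole and Kubler (2012) add lotteries over the extreme points of a flat piece to the state. Marimon and Werner (2021) impose a consistency condition on successive subgradients of the value function. Pavoni, Sleet and Messner (2018) develop the recursive dual, and Shen, Kübler and Zhou (2025) give a numerical procedure for recovering lottery policies from it. This work suggests that the gap between values and policies can be closed by keeping track of enough information.

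In this paper we determine, for linear problems with rational data and a uniformly strictly feasible plan, how many constraints it takes for this to become impossible. The value can always be computed (Proposition 1). With one constraint, as in MP, some optimal plan can be computed as well (Proposition 2). With two constraints there is a problem in which no optimal plan can be computed, even up to a fixed error in the actions (Proposition 3). The last result applies to every method, whether it uses multipliers, promised utilities or lotteries. It also applies to a program written for this one problem and allowed unlimited time.

Earlier non-computability results of this kind place an algorithm in the data. Chernov and Chernov (2023) and Lee, Boche and Kutyniok (2023) show that no algorithm finds optimizers of linear programs whose coefficients are computable real numbers. We borrow from this literature the device of a tie that is broken by a tiny amount if a computation halts. Neumann (2015) obtains infinite-dimensional convex fixed point sets without computable points, and Nachbar and Zame (1996) obtain computable strategies without computable best responses.

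Here the data are finitely many rational numbers, and without the forward-looking constraints the problem would reduce to finitely many ordinary linear programs. The work lies in showing that two constraints can generate the required ties, and that one cannot.

Section 2 describes the problem. Sections 3 and 4 treat one and two constraints. Section 5 discusses the consequences for recursive methods, and Section 6 concludes.

## 2 The Problem

Shocks follow a Markov chain on a finite set $S$, with transition probabilities $\pi(s'|s)$ and initial state $s_0$. We discard states and histories that have probability zero. A *plan* assigns an action $a_t$ to each history $(s_0,\dots,s_t)$. The principal solves

$$\max\ E\sum_{t=0}^\infty\beta^t r(a_t,s_t)\tag{1a}$$

$$\text{s.t.}\quad a_t\in A(s_t),\tag{1b}$$

$$U^j_t:=E_t\sum_{n=0}^\infty\beta^n u^j(a_{t+n},s_{t+n})\ \ge\ g^j(a_t,s_t),\qquad j=1,\dots,\ell,\tag{1c}$$

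where the constraints hold at every history. We call $U^j_t$ the utility of agent $j$ and $g^j$ his outside option. As in MM, the outside option may depend on the current action.

We call (1) a **linear problem** if:

- $\beta\in(0,1)$ and $\pi$ are rational;
- each $A(s)$ is a nonempty polytope with rational vertices;
- $r$, $u^j$ and $g^j$ are affine in $a$, with rational coefficients;
- some plan satisfies every constraint (1c) with slack at least $\varepsilon$, where the rational number $\varepsilon>0$ is part of the data.

We call a plan as in the last condition *interior*. With rational parameters, the example of MP is a linear problem with one shock state and $\ell=1$. Optimal plans exist by compactness.

A real number is *computable* if an algorithm approximates it to any requested precision. A plan is *computable* if an algorithm, given a history and an integer $n$, returns the action at that history with error at most $2^{-n}$.

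Let $v_t$ denote the principal's continuation payoff. For $\mu\in\mathbb R^\ell_+$, let $W(\mu,s)$ be the maximum of $v_0+\mu\cdot U_0$ over feasible plans starting in $s$. The value of (1) is $W(0,s_0)$.

The choice of a first action and of feasible continuation payoffs is a finite-dimensional concave program that satisfies Slater's condition. Lagrangian duality therefore gives the MM functional equation

$$W(\mu,s)=\min_{\mu'\ge\mu}\Big\{L_s(\mu,\mu')+\beta\sum_{s'}\pi(s'|s)W(\mu',s')\Big\},\tag{2}$$

where the minimum is attained and

$$L_s(\mu,\mu')=\max_{a\in A(s)}\big\{r(a,s)+\mu'\cdot u(a,s)-(\mu'-\mu)\cdot g(a,s)\big\}.\tag{3}$$

**Proposition 1.** *There is an algorithm which, given a linear problem, a state $s$ and a rational $\mu\ge0$, computes $W(\mu,s)$ to any requested precision.*

The proof is a truncation argument and is given in the appendix.

## 3 Recovering a solution when there is one constraint

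**Proposition 2.** *Every linear problem with $\ell=1$ has a computable optimal plan.*

The program that computes the plan may use finitely many constants that depend on the problem. We do not claim that these constants can be found from the data by an algorithm.

We first record the usual complementary slackness conditions.

**Lemma 1.** *Let $\ell=1$, and let $\mu_{t+1}$ be a minimizer in (2) at $(\mu_t,s_t)$ for every history. Then $\beta^tE\mu_t\to0$. A feasible plan attains $W(\mu_0,s_0)$ if and only if, at every history,*

*(a) $a_t$ is a maximizer in (3) at $(\mu_t,\mu_{t+1})$, and*

*(b) $U_t=g(a_t,s_t)$ whenever $\mu_{t+1}>\mu_t$.*

*Proof.* For a feasible plan put $D_t=W(\mu_t,s_t)-v_t-\mu_tU_t\ge0$. Let $\Delta_t\ge0$ be the amount by which $a_t$ falls short of the maximum in (3). By (2),

$$D_t=\Delta_t+(\mu_{t+1}-\mu_t)\big(U_t-g(a_t,s_t)\big)+\beta E_tD_{t+1}.$$

For an interior plan this gives $\varepsilon\sum_t\beta^tE(\mu_{t+1}-\mu_t)\le D_0$. Hence $\sum_t\beta^tE\mu_t<\infty$.

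For any feasible plan, $D_t$ is bounded by a constant times $1+\mu_t$, so $\beta^tED_t\to0$. Thus $D_0$ is the expected discounted sum of the first two terms on the right. It vanishes exactly when (a) and (b) hold. ∎

*Proof of Proposition 2.* Let $I(\mu,s)$ be the compact interval of utilities $U_0$ delivered by plans that attain $W(\mu,s)$. For $\mu>0$ its endpoints are the one-sided derivatives of $W(\cdot,s)$. We construct a co-state policy that can be evaluated exactly, compute these intervals along it, and then select actions.

*Step 1: the co-states.* Write $H_s(\mu')=\beta\sum_{s'}\pi(s'|s)W(\mu',s')$. The function $L_s(\mu,\cdot)$ is convex and piecewise linear. Its right slope $\sigma_s(\mu,\mu')$ belongs to a finite set of rationals, namely the values of $u-g$ at the vertices of $A(s)$.

For each such slope $\sigma$, choose a computable minimizer $\tau(s,\sigma)$ of $\sigma\mu'+H_s(\mu')$ on $[0,\infty)$. If there is no minimizer, the function is strictly decreasing and we put $\tau(s,\sigma)=\infty$.

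A computable choice exists. A nondegenerate interval of minimizers contains a rational. A unique positive minimizer can be located, using Proposition 1, by searching for three nearby rationals of which the middle one has the strictly lowest value.

Let $\psi_s(\mu)$ be the least $\mu'\ge\mu$ such that

$$\mu'\ge\tau\big(s,\sigma_s(\mu,\mu')\big).$$

Large $\mu'$ qualify, since otherwise the objective in (2) would be strictly decreasing. A least one exists because $\sigma_s(\mu,\cdot)$ is a right-continuous step function. The objective in (2) is nondecreasing to the right of $\psi_s(\mu)$. If $\psi_s(\mu)>\mu$, it is nonincreasing just to the left. So $\psi_s(\mu)$ is a minimizer in (2).

Let $\Lambda$ be the set of rational linear combinations of $1$ and the finite numbers $\tau(s,\sigma)$. Fix a basis of $\Lambda$ over $\mathbb Q$ and represent its elements by their coordinates. Equality in $\Lambda$ is then decidable. So is order, because the basis elements are computable.

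The number $\psi_s(\mu)$ is either $\mu$, one of the $\tau(s,\sigma)$, or a kink of $L_s(\mu,\cdot)$. Finitely many linear inequalities determine which. Hence $\psi_s$ maps nonnegative elements of $\Lambda$ into $\Lambda$ and can be evaluated exactly there.

Moreover, finitely many points of $\Lambda$ divide $[0,\infty)$ into *cells*, each a point or an open interval, with the following property. On each open cell, all the functions $\psi_s(\mu)$ and $L_s(\mu,\psi_s(\mu))$ are affine with rational slopes.

*Step 2: the intervals.* We show that the endpoints of $I(\mu,s)$ can be computed from $\mu\in\Lambda$ and $s$. Since co-states never fall, we use induction on the cells, starting with the highest.

Consider first an open cell $(p,p')$, where $p'$ may be infinite. Let $\lambda_s$ and $\alpha_s$ be the slopes of $\psi_s(\mu)$ and $L_s(\mu,\psi_s(\mu))$ on it. Differentiating (2) gives

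$$W'_\pm(\mu,s)=\alpha_s+\beta\lambda_s\sum_{s'}\pi(s'|s)\,W'_\pm(\psi_s(\mu),s'),\tag{4}$$

with the two sides interchanged in the last term if $\lambda_s<0$.

Iterate (4) for $T$ periods, stopping on a branch as soon as the co-state leaves the cell. The derivatives at the stopping points are computable by induction. It remains to bound the terms for which $\mu_T$ is still in the cell.

If $\lambda_s<0$, the inequality $\psi_s(\mu)\ge\mu$ forces $p'<\infty$ and $\psi_s>p'$ throughout the cell. So only nonnegative slopes occur on the remaining branches. The same inequality, taken as $\mu\downarrow p$, gives

$$\psi_s(\mu)-p\ge\lambda_s(\mu-p).$$

The product of the slopes along a remaining branch is therefore at most $(\mu_T-p)/(\mu_0-p)$. If $\bar U$ bounds all utilities in absolute value, the remaining terms total at most

$$\bar U\beta^TE\mu_T/(\mu_0-p)$$

in absolute value. This bound is computable and tends to zero by Lemma 1. We can thus search for a $T$ that gives the requested precision.

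Consider next a cell $\{p\}$. Say that $U$ is *generated* at $(\mu,s)$ by intervals $(I_{s'})$ if

$$U=u(a,s)+\beta\sum_{s'}\pi(s'|s)U_{s'}\ \ge\ g(a,s),\qquad U_{s'}\in I_{s'},\tag{5}$$

where $a$ is a maximizer in (3) at $(\mu,\psi_s(\mu))$ and the inequality binds if $\psi_s(\mu)>\mu$. By Lemma 1, $I(\mu,s)$ is the set generated by the intervals $I(\psi_s(\mu),s')$.

Introduce unknown intervals $[l_s,h_s]$. Require both endpoints to be generated at $(p,s)$ by the unknown intervals if $\psi_s(p)=p$, and by the known intervals $I(\psi_s(p),s')$ otherwise. This is a finite linear system with a rational matrix and a computable right-hand side. The intervals $I(p,s)$ solve it.

Conversely, take any solution. By convexity every point of $[l_s,h_s]$ is generated. Iterating (5), as in Abreu, Pearce and Stacchetti (1990), yields a feasible plan that delivers this point and satisfies (a) and (b). Hence $[l_s,h_s]\subset I(p,s)$.

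The true endpoints are therefore obtained by maximizing $\sum_s(h_s-l_s)$. This linear program has a solution whose coordinates are rational combinations of its right-hand sides. So the endpoints are computable.

*Step 3: the plan.* Start with $\mu_0=0$ and an endpoint $U_0$ of $I(0,s_0)$. Given $\mu_t\in\Lambda$ and a computable $U_t\in I(\mu_t,s_t)$, set $\mu_{t+1}=\psi_{s_t}(\mu_t)$.

The vectors $(a,(U_{s'}))$ that generate $U_t$ from the intervals $I(\mu_{t+1},s')$ form a nonempty polytope. Its matrix is rational and known exactly, since comparisons in $\Lambda$ identify the maximizing face in (3). Its right-hand side is computable.

Choose the lexicographically least point of this polytope. Fourier–Motzkin elimination expresses each coordinate as a maximum of rational linear forms in the right-hand side and the preceding coordinates. So this point is computable.

The promises obtained in this way are bounded and satisfy (5). They are therefore the utilities of the resulting plan. That plan is feasible, and it is optimal by Lemma 1. ∎

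## 4 A problem with two constraints and no computable solution

**Proposition 3.** *For every rational $\beta\in(0,1)$ there is a linear problem with $\ell=2$ that has no computable optimal plan. In this problem every computable plan, feasible or not, differs from every optimal plan by more than $1/20$ at infinitely many histories, in a coordinate of the action whose range is $[0,1]$.*

We use two classical results. A subset of $\mathbb N=\{0,1,\dots\}$ is *enumerable* if an algorithm lists its elements, and *decidable* if an algorithm tests membership in it.

- **Inseparable sets** (see Soare, 1987). There are disjoint enumerable sets $B_0,B_1$ such that no decidable set contains $B_0$ and is disjoint from $B_1$.
- **The Davis–Putnam–Robinson–Matiyasevich theorem** (Matiyasevich, 1993). For every enumerable set $B$ there is a polynomial $D$ with integer coefficients such that $i\in B$ if and only if $D(n_1,\dots,n_{k-1},i)=0$ for some $n_1,\dots,n_{k-1}\in\mathbb N$.

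The principal will have to divide a promise between two shocks. On the $i$-th of a sequence of intervals, the marginal cost of the promise will be higher after the first shock if $i\in B_0$, and higher after the second if $i\in B_1$. We first develop operations that build cost functions, and then use them to produce these marginal costs.

### 4.1 Building cost functions

Write $\kappa=-r$ for the principal's cost, $e_1,e_2$ for the unit vectors of $\mathbb R^2$, and $|\cdot|$ for the sum norm.

A *terminal state* is an absorbing state in which the action is a bonus $b\in[0,1]$, with $u=(b,b)$, $g=0$ and a cost proportional to $b$. An *economy* consists of the data of a linear problem with $\ell=2$ in which a terminal state can be reached from every state. We do not yet require an interior plan, and we allow the initial state to be random.

The *outcome* of a plan is the pair $(c,U)$ of its expected discounted cost and its expected initial utility vector. A plan is *tight* if both constraints bind at every history.

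A tight plan pays no bonus. Raising its bonus to $1$ leaves all outside options unchanged and raises all utilities by an amount bounded away from zero. Hence an economy with a tight plan has an interior plan. The slack can be bounded below in terms of $\beta$ and $\pi$ alone.

Let $f:[0,1]\to\mathbb R$ be convex and Lipschitz. An economy **delivers $f$ to agent $j$ with margin $K$** if:

- for every $x\in[0,1]$, some tight plan has outcome $(f(x),xe_j)$;
- every feasible plan has an outcome $(c,xe_j+d)$ with $x\in[0,1]$, $d\ge0$ and $c\ge f(x)+K|d|$.

We call $f$ **realizable** if, for every $K$, some economy delivers it to agent 1 with margin $K$. Multiplying all costs shows that positive rational multiples of realizable functions are realizable.

A feasible plan with outcome $(f(x),xe_j)$ is *efficient at $x$*. We always take margins larger than the Lipschitz constants involved. An efficient plan then has $d=0$ in the second condition.

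The first lemma allows us to specify continuation utilities exactly, although (1c) only bounds them from below.

**Lemma 2.** *Consider an economy, a set $Y\subset\mathbb R^2$, a function $\Phi$ on $Y$ and a constant $M$. Suppose that for each $y\in Y$ some tight plan has outcome $(\Phi(y),y)$, and that the outcome of every feasible plan satisfies*

$$c\ge\Phi(y)-M|U-y|\qquad\text{for all }y\in Y.\tag{6}$$

*Let $P$ be a rational polytope of points $(z,x,y)\in\mathbb R\times[0,1]\times Y$, let $j\in\{1,2\}$, and let $K>0$. By changing costs and adding an initial state with action set $P$, one obtains an economy with the following properties.*

*(i) Each $(z,x,y)\in P$ begins a tight plan with outcome $(z+\Phi(y),xe_j)$.*

*(ii) Each feasible plan beginning with $(z,x,y)$ has an outcome $(c,xe_j+d)$ with $d\ge0$ and $c\ge z+\Phi(y)+K|d|$. If $d=0$, its continuation has outcome $(c-z,y)$ in the original economy.*

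*Proof.* Take a rational $K'\ge K+M/\beta$. Replace each cost $\kappa$ by $\kappa/\beta+K'(u^1+u^2)$. This does not affect feasibility. Let the new state lead to the initial distribution of the old economy, and give it

$$g=xe_j,\qquad u=xe_j-\beta y,\qquad\kappa=z-K'\beta(y^1+y^2).$$

Suppose the continuation has outcome $(c',U')$ in the original economy, and put $d=\beta(U'-y)$. The initial utility vector is $xe_j+d$, so the new constraints say that $d\ge0$. The total cost is $z+c'+K'|d|$. Both claims now follow from the hypotheses. ∎

A costless terminal state satisfies the hypotheses with $Y=\{0\}$ and $\Phi=0$. Taking $P=\{(0,x,0):x\in[0,1]\}$ shows that the zero function is realizable.

An economy that delivers $f$ to agent 1 satisfies them with $Y=[0,1]\times\{0\}$ and $\Phi(y)=f(y^1)$. Take $j=2$ and $P=\{(0,x,xe_1):x\in[0,1]\}$. This shows that a realizable function can also be delivered to agent 2, with any margin, and that efficient plans then have efficient continuations. This is our only use of $j=2$.

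**Lemma 3.** *Let $f_1,f_2$ be realizable. Let $P$ be a rational polytope of points $(z,x,y_1,y_2)\in\mathbb R\times[0,1]^3$ in which every $x\in[0,1]$ occurs. Then*

$$h(x)=\min\{z+f_1(y_1)+f_2(y_2):(z,x,y_1,y_2)\in P\}$$

*is realizable. In the economy constructed, a plan that is efficient at $x$ begins with a minimizer. A fair coin then selects $j\in\{1,2\}$, and the continuation is efficient for $f_j$ at $y_j$.*

*Proof.* The function $h$ is convex. It is Lipschitz because the sections of a polytope vary in a Lipschitz way in the Hausdorff distance (Walkup and Wets, 1969).

Let $M$ be a Lipschitz constant for $f_1$ and $f_2$. For $j=1,2$, take an economy that delivers $f_j$ to agent $j$ with margin $K>M$. Double all costs, and start in either economy with probability $1/2$.

If the original outcomes are $(c_j,x_je_j+d_j)$, the combined outcome satisfies $c=c_1+c_2$ and $2U=(x_1,x_2)+d_1+d_2$. Hence, for $y=(y_1,y_2)/2\in[0,1/2]^2$,

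$$c\ge f_1(y_1)+f_2(y_2)-2M|U-y|+(K-M)(|d_1|+|d_2|).\tag{7}$$

Lemma 2 therefore applies with $\Phi(y)=f_1(y_1)+f_2(y_2)$, and shows that $h$ is realizable.

By part (ii) of that lemma, an efficient plan begins with a minimizer and continues with outcome $(\Phi(y),y)$. Then (7) forces $d_1=d_2=0$. It follows that $x_j=y_j$ and $c_j=f_j(y_j)$. ∎

In particular, rational affine functions are realizable. So are sums of realizable functions, and their compositions with rational affine maps of $[0,1]$ into itself.

The next lemma provides infinite sums. Put $\delta=\beta/8$.

**Lemma 4.** *Let $\varphi(x)=4x$ or $\varphi(x)=(3+x)/4$, and let $\lambda$ be its slope. Let $f$ be realizable, with a rational Lipschitz constant $\rho>0$. Extend $f$ to $[0,\infty)$ with slope $\rho$ beyond $1$. Then*

$$F(y)=\sum_{n\ge0}\delta^nf(\varphi^n(y)),\qquad y\in[0,1],$$

*is realizable. The economy constructed has a loop state, whose consecutive visits we number $n=0,1,\dots$. After each visit the shock may exit to an economy that delivers $f$. Put*

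$$y_n=\varphi^n(y),\qquad q_n=f'_+(y_n),\qquad p_n=\sum_{k\ge0}(\delta\lambda)^kq_{n+k}.$$

*Every plan that is efficient at $y$ has the following properties.*

*(i) If $p_0<\dots<p_{n+1}$, the first coordinate $x_n\in[0,1]$ of the action at visit $n$ equals $y_n$.*

*(ii) If $(q_n)$ is strictly increasing, the plan that follows an exit after visit $n$ is efficient for $f$ at $y_n$.*

*Proof.* Put $R=\rho/(1-\delta\lambda)$ and $\theta=7\beta/8$. The series defines a convex $R$-Lipschitz function on $[0,\infty)$. When $\lambda=4$, its slope on $[1,\infty)$ is $R$.

The loop state repeats with probability $1/8$. Otherwise it leads to an economy that delivers $f$ to agent 2 with margin $K>R$, whose costs we divide by $\theta$. An action in the loop state is a pair $(x,w)$ with $x\in[0,1]$, $w\ge0$ and $\varphi(x)-w\in[0,1]$. Set

$$g=(x,0),\qquad u=\big(x-\delta(\varphi(x)-w),\,-\theta x\big),\qquad\kappa=\delta Rw.$$

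We verify the hypotheses of Lemma 2 for $Y=[0,1]\times\{0\}$ and $\Phi(ye_1)=F(y)$.

Given $y$, choose $x_n=\min\{y_n,1\}$ and $w_n=\varphi(x_n)-x_{n+1}$. After an exit, use a tight plan that is efficient at $x_n$. The resulting plan is tight and has initial utility $ye_1$. Since

$$F(x_n)=f(x_n)+\delta Rw_n+\delta F(x_{n+1}),$$

its cost is $F(y)$.

Now take any feasible plan and any $y\in[0,1]$. Write the utility at visit $n$ as $U_n=x_ne_1+d_n$, with $d_n\ge0$. Write the outcome after an exit, in the original cost units, as $(c_n,x'_ne_2+\zeta_n)$, with $\zeta_n\ge0$. The total cost is $c=\sum_n\delta^n(\delta Rw_n+c_n)$, and

$$c_n\ge f(x'_n)+K|\zeta_n|\ge f(y_n)+q_n(x'_n-y_n)+K|\zeta_n|.\tag{8}$$

With $\xi_n=x_n-y_n$, the recursions for the utilities of the two agents read

$$\delta(\xi_{n+1}-\lambda\xi_n)=d^1_n-\delta d^1_{n+1}-\delta w_n-\theta\zeta^1_n,\tag{9}$$

$$x'_n-y_n=\xi_n-\zeta^2_n+(d^2_n-\delta d^2_{n+1})/\theta.\tag{10}$$

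Since $q_n=p_n-\delta\lambda p_{n+1}$, we also have

$$\sum_n\delta^nq_n\xi_n=p_0\xi_0+\sum_n\delta^{n+1}p_{n+1}(\xi_{n+1}-\lambda\xi_n).$$

All these series converge absolutely because $4\delta<1$. Substitute (10) into (8), use the last identity and (9), and sum by parts. With $q_{-1}=q_0$, the result is

$$\begin{aligned}c\ \ge\ &F(y)+p_0(U^1_0-y)+\frac{q_0}{\theta}U^2_0\\&+\sum_n\delta^n\Big[\delta(R-p_{n+1})w_n+(p_{n+1}-p_n)d^1_n+\frac{q_n-q_{n-1}}{\theta}d^2_n\\&\qquad\qquad+(K-\theta p_{n+1})\zeta^1_n+(K-q_n)\zeta^2_n\Big].\end{aligned}\tag{11}$$

The sequence $(y_n)$ is nondecreasing and $f$ is convex. So $(q_n)$ and $(p_n)$ are nondecreasing, and both are bounded by $R$ in absolute value. Every term in the bracket is therefore nonnegative. This proves (6). Lemma 2 with $P=\{(0,x,xe_1):x\in[0,1]\}$ now shows that $F$ is realizable.

A plan that is efficient at $y$ enters the loop with outcome $(F(y),ye_1)$. Hence (8) holds with equality and every term in the bracket vanishes. In particular $\zeta_n=0$ for all $n$.

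Under the hypothesis of (i), $d^1_k=0$ for $k\le n$ and $w_k=0$ for $k<n$. Thus $\xi_0=0$, and (9) gives $\xi_n=0$.

Under the hypothesis of (ii), $(p_n)$ is strictly increasing as well. So $\xi_n=0$ and $d_n=0$ for all $n$. Then (10) gives $x'_n=y_n$, and (8) gives $c_n=f(y_n)$. ∎

### 4.2 Writing a Diophantine equation into marginal costs

For $m\in\mathbb N$ let $\iota_m(x)=4^{-m}(2+x)/4$. For $\mathbf n=(n_1,\dots,n_k)\in\mathbb N^k$ let

$$I_{\mathbf n}=\iota_{n_1}\circ\dots\circ\iota_{n_k}([0,1]),$$

and let $J_{\mathbf n}$ be the upper half of this interval. In particular, $J_i=4^{-i}[5/8,3/4]$ for $i\in\mathbb N$.

The next lemma uses the fact that iterated geometric sums produce polynomials. This is familiar from the theory of rational series (Salomaa and Soittola, 1978).

**Lemma 5.** *Let $Q$ be a polynomial in $k\ge1$ variables with rational coefficients. There are realizable functions $G^+,G^-$ that are affine on every $I_{\mathbf n}$, $\mathbf n\in\mathbb N^k$, and whose difference $G^+-G^-$ has slope $(4\delta)^{|\mathbf n|}Q(\mathbf n)$ on $I_{\mathbf n}$ and is constant immediately to the right of $I_{\mathbf n}$.*

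*Proof.* Let $f^\pm$ be realizable, and let $\rho/4>0$ be a rational Lipschitz constant for both. For $x\ge0$ define

$$\tilde f^\pm(x)=\min_{y\in[0,1]}\{f^\pm(y)+\rho|x-\iota_0(y)|\}.$$

This function equals $f^\pm(4x-2)$ on $[1/2,3/4]$. It has slope $-\rho$ to the left of that interval and slope $\rho$ to the right. Its restriction to $[0,1]$ is realizable by Lemma 3.

Fix $l\in\mathbb N$ and apply Lemma 4 with $\varphi(x)=4x$ a total of $l+1$ times. In each round after the first, use the preceding $R$ as the new $\rho$. We obtain the realizable functions

$$\sum_{m\ge0}\binom{m+l}{l}\delta^m\tilde f^\pm(4^mx).\tag{12}$$

On the interval $4^{-n}(1/4,1)$, every term with $m\ne n$ is affine, with the same slope for both signs. Suppose that $f^+$ and $f^-$ are affine on an interval $I$. Then the functions (12) are affine on $\iota_n(I)$, and the difference of the slopes is multiplied by $4\binom{n+l}{l}(4\delta)^n$.

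The difference of the functions (12) is constant on $4^{-n}[3/4,1)$. It is also constant on the image under $\iota_n$ of any interval on which $f^+-f^-$ is constant.

Start from $f^+(x)=x$ and $f^-=0$, perform this operation $k$ times, and divide by $4^k$. This proves the lemma for

$$Q(\mathbf n)=\binom{n_1+l_1}{l_1}\cdots\binom{n_k+l_k}{l_k}.$$

These products span the polynomials with rational coefficients. The general case follows by adding pairs, multiplying them by positive rationals, and exchanging $G^+$ and $G^-$. ∎

**Lemma 6.** *For every enumerable set $B$ there are realizable functions $F^+,F^-$, affine on every $J_i$, such that the slope of $F^+-F^-$ on $J_i$ is positive if $i\in B$ and zero otherwise.*

*Proof.* Let the polynomial $D$ define $B$, and apply Lemma 5 to $Q=1-D^2$. By Lemma 3 the function

$$H(x)=\tfrac12\min\{G^+(y_1)+G^-(y_2):y_1+y_2=2x,\ y_1,y_2\in[0,1]\}$$

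is realizable.

Write $I_{\mathbf n}=[\underline x,\bar x]$, and let $\sigma$ be the larger of the slopes of $G^+$ and $G^-$ on it. The two functions have the same right derivative at $\bar x$, and by convexity it is at least $\sigma$.

For $x\in J_{\mathbf n}$, evaluate the function with the smaller slope at $\bar x$, and the other at $2x-\bar x\in I_{\mathbf n}$. Then $\sigma$ is a subgradient of both functions at these points, so this choice attains the minimum. Hence $H$ is affine on $J_{\mathbf n}$ with slope $\sigma$.

The slope of $H-G^-$ on $J_{\mathbf n}$ is thus $(4\delta)^{|\mathbf n|}\max\{Q(\mathbf n),0\}$. Since $D$ takes integer values, this is positive if $D(\mathbf n)=0$ and zero otherwise.

It remains to sum over the unknowns. For realizable $f$ put

$$(Tf)(x)=\sum_{m\ge0}\delta^mf(\iota_m(x)).$$

To see that $Tf$ is realizable, apply Lemma 4 to $f(1-\cdot)$ with $\varphi(x)=(3+x)/4$, and evaluate the result at $1-\iota_0(x)$.

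If $f$ is affine on $J_{(m,\mathbf n)}$ for all $m$, then $Tf$ is affine on $J_{\mathbf n}$. Its slope there is the sum of the slopes of $f$ on these intervals, with the positive weights $\delta^m4^{-m-1}$. Hence $F^+=T^{k-1}H$ and $F^-=T^{k-1}G^-$ have the required properties. ∎

### 4.3 Proof of Proposition 3

Let $B_0,B_1$ be inseparable, and let $F_0^\pm,F_1^\pm$ be the corresponding functions of Lemma 6.

We first construct a function whose efficient plans display their promise in an action. Lemma 4 with $f=0$, $\rho=1$ and $\varphi(x)=4x$ realizes

$$Z(y)=\sum_n\delta^n\max\{4^ny-1,0\}.$$

This function is affine on each $J_i$ and has a kink at $4^{-i-1}$, which lies strictly between $J_{i+1}$ and $J_i$.

For $y\in J_i$ we have $q_n=0$ if $n\le i$ and $q_n=1$ if $n>i$. So $p_n=(4\delta)^{i+1-n}/(1-4\delta)$ for $n\le i+1$, which is strictly increasing in $n$. By Lemma 4(i), a plan that is efficient for $Z$ at $y\in J_i$ chooses $x=4^iy$ at visit $i$.

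Next define

$$C_1=(F_0^++F_1^-)+Z,\qquad C_2=(F_0^-+F_1^+)+Z.$$

Both functions are affine on $J_i$. The slope of $C_1-C_2$ there is positive if $i\in B_0$ and negative if $i\in B_1$. By Lemma 3 the function

$$N(x)=\min\{C_1(y_1)+C_2(y_2):y_1+y_2=2x,\ |y_1-x|\le x/11,\ y_1,y_2\in[0,1]\}$$

is realizable.

Let $m_i=4^{-i}\cdot11/16$ be the midpoint of $J_i$. At $x=m_i$, the admissible values of $y_1$, and those of $y_2$, are exactly the points of $J_i$. Every minimizer therefore satisfies

$$4^iy_1=5/8\quad\text{if }i\in B_0,\qquad 4^iy_1=3/4\quad\text{if }i\in B_1.\tag{13}$$

The function $N$ is not affine on $[m_{i+1},m_i]$. Indeed, minimizers at the two endpoints have their coordinates $y_1$ on opposite sides of a kink of $Z$. Their average thus costs strictly less than the average of their costs.

Apply Lemma 4 once more, to $f(x)=N(1-x)$ and $\varphi(x)=(3+x)/4$, and call the resulting function $F$. For $y=5/16$ we have $\varphi^i(y)=1-m_i$. By the preceding paragraph, the corresponding sequence $(q_i)$ is strictly increasing.

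Finally, take an economy that delivers $F$. Use Lemma 2 to add an initial state with the single action $(0,0,\tfrac5{16}e_1)$. The result has a tight plan, and hence an interior one, so it is a linear problem.

By Lemma 2 its minimal cost is $F(5/16)$, and a tight plan attains it. Moreover, every optimal plan continues efficiently at $5/16$.

Let $h_i$ be the following history. The shock stays in the outer loop until visit $i$ and then exits. It follows the branches that lead to $N$, from there to $C_1$, and from there to $Z$. It then stays in the loop of $Z$ until visit $i$. This history has positive probability and can be computed from $i$.

Consider any optimal plan along $h_i$. By Lemma 4(ii) and Lemma 3, it is efficient for $N$ at $m_i$. By Lemma 3 it is then efficient for $C_1$, and subsequently for $Z$, at a point $y_1\in J_i$ that satisfies (13). Its action at $h_i$ therefore satisfies

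$$x(h_i)=5/8\quad\text{if }i\in B_0,\qquad x(h_i)=3/4\quad\text{if }i\in B_1.$$

Suppose a computable plan were within $1/20$ of an optimal plan in this coordinate at all but finitely many $h_i$. Compute its coordinate at $h_i$ with error at most $1/100$, and test whether the result is below $11/16$. Since $1/20+1/100<1/16$, this test separates $B_0$ from $B_1$ with finitely many exceptions. Correcting the exceptions gives a decidable separating set, a contradiction. ∎

## 5 Discussion

### 5.1 Can the method be repaired?

Suppose we enlarge the MM co-state in any way, and specify an initial state, a law of motion and a policy that can be evaluated to any precision. Iterating them gives a computable plan. In the problem of Proposition 3 this plan is not optimal.

This applies also to dynamic programming with promised utilities. The Bellman equation characterizes the solutions correctly, as MP observe, but here it has no computable selection that generates one.

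Lotteries do not help either. Suppose actions may depend on public signals that are independent of the shocks. By linearity, the expected actions conditional on the shock history form a feasible plan with the same payoff. So the expected actions of an optimal lottery contract cannot be computed.

None of this contradicts the characterizations cited in the introduction. It shows that they cannot be turned into algorithms with guaranteed error bounds on the actions for all linear problems.

One might settle for the first-period action, or for a test of a proposed action. The latter is a minimal form of the ex-post check of optimality that MP ask about.

**Corollary 1.** *Fix a rational $\beta\in(0,1)$. Consider linear problems with $\ell=2$ whose first action is a number in $[0,1]$. No algorithm that halts on all of them does either of the following:*

*(i) approximates the optimal first action within $1/3$ whenever that action is unique;*

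*(ii) decides whether the first action $0$ is part of an optimal plan.*

*Proof.* Combine the economies for $C_1$ and $C_2$ as in the proof of Lemma 3. For each $i$, use Lemma 2 to add an initial state whose actions are parametrized by $a\in[0,1]$, with $z=x=0$ and

$$y_1=4^{-i}(5+a)/8,\qquad y_2=4^{-i}(6-a)/8.$$

The resulting linear problem can be computed from $i$. Its optimal first actions are the minimizers of $C_1(y_1)+C_2(y_2)$. The only minimizer is $a=0$ if $i\in B_0$, and $a=1$ if $i\in B_1$. Either algorithm would therefore separate $B_0$ from $B_1$. ∎

### 5.2 Constant outside options

The outside option in MP is a constant. Our result extends to this case at the price of one more agent.

**Corollary 2.** *The conclusion of Proposition 3 also holds for a linear problem with $\ell=3$ and $g^1=g^2=g^3=0$.*

*Proof.* In the problem of Proposition 3, $g^2$ is nonzero only at the states added by Lemma 2 with $j=2$. There $u^2=g^2\ge0$, so the constraint follows from $U^2_{t+1}\ge0$. We may thus replace $g^2$ by zero without changing the feasible set.

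Add the parity of the date to the shock, and replace agent 1 by two agents with outside option zero. At even dates the first receives $g^1$ and the second receives $u^1-g^1$. At odd dates their roles are exchanged.

Let $V_t$ be the utility at date $t$ of the agent who currently receives $u^1-g^1$. The other has utility $g^1(a_t,s_t)+\beta E_tV_{t+1}$. The two utilities add up to $U^1_t$, so

$$U^1_t-g^1(a_t,s_t)=V_t+\beta E_tV_{t+1}.$$

Every plan that is feasible in the new problem is therefore feasible in the old one.

For a tight plan of the old problem, boundedness gives $V_t=0$ at every history. Since $g^1\ge0$, such a plan is feasible in the new problem, and raising its bonus makes it interior. The old problem has a tight optimal plan. Hence every solution of the new problem is a solution of the old one. ∎

### 5.3 Values, policies and the role of concavity

Discounting makes the value computable because remote events have a small effect on payoffs. On a flat piece of the frontier, however, an arbitrarily small difference in marginal costs moves the optimal promise from one end of the piece to the other. In our problem this difference is nonzero exactly when a Diophantine equation has a solution, and that solution may be enormous.

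The obstacle thus concerns the actions and not the payoff. Given a computable interior plan, the construction in the appendix yields computable feasible plans whose payoff is as close to the value as desired. In the problem of Proposition 3, every one of them remains at a fixed distance from all solutions at infinitely many histories.

The multiplicity of solutions is essential. By Proposition 1, infeasibility or suboptimality of a plan can always be confirmed from finitely many approximate actions. If only one plan survives these tests, compactness allows us to compute it (see Neumann, 2015, Theorem 2.10). Uniqueness, which strict concavity is meant to secure, therefore matters for every computational method and not only for that of MM.

## 6 Conclusion

For linear problems with rational data and an interior plan, the gap between values and policies found by MP depends on the number of forward-looking constraints. With one constraint, a computable solution always exists. With two, the value remains computable while every solution may fail to be.

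Our example uses a large Markov chain with absorbing states, and we make no claim about generic or calibrated models. We also leave open whether computable solutions always exist without uncertainty, or with two agents and constant outside options. The result does show that any general guarantee for computed policies must rest on assumptions beyond concavity, discounting and interiority.

## 8 Appendix

*Proof of Proposition 1.* Every state is reachable, so there is an interior plan starting in $s$. Let $C$ bound $|r+\mu\cdot u|$ and all $|u^j|$, and put $\bar U=C/(1-\beta)$. Choose a rational $\eta>0$ so small that

$$\beta(1+\eta)<1\qquad\text{and}\qquad 2C\sum_n\beta^n\big((1+\eta)^n-1\big)\le\varepsilon/2.$$

Given $T$, put $\alpha_t=\min\{1,(1+\eta)^{t-T}\}$. Choose $T'>T$ with $2\bar U\beta^{T'-T}\le\alpha_0\varepsilon/2$.

Consider the finite linear program that retains the payoffs and constraints before date $T'$, and treats the utilities at date $T'$ as free variables in $[-\bar U,\bar U]$. Its value $W_{T'}$ is a rational number that can be computed exactly. Truncating an optimal plan gives

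$$W(\mu,s)\le W_{T'}+\beta^{T'}\bar U.$$

Extend a solution of the finite program arbitrarily beyond $T'$. The resulting plan has a payoff of at least $W_{T'}-\beta^{T'}\bar U$. It violates each constraint before date $T$ by at most $2\bar U\beta^{T'-T}$.

Mix this plan with the interior plan, giving the latter weight $\alpha_t$ at date $t$. From date $T$ on, the mixture is the interior plan. Since

$$0\le\alpha_{t+n}-\alpha_t\le\alpha_t\big((1+\eta)^n-1\big),$$

its slack at any date $t<T$ is at least

$$\alpha_t\varepsilon-\alpha_t\varepsilon/2-2\bar U\beta^{T'-T}\ge0.$$

So the mixture is feasible. Mixing changes the payoff by at most $2C\sum_t\beta^t\alpha_t$. Hence

$$W(\mu,s)\ge W_{T'}-\beta^{T'}\bar U-\frac{2C(1+\eta)^{-T}}{1-\beta(1+\eta)}.$$

The difference between the two bounds is explicit and tends to zero as $T\to\infty$. ∎
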